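# A Short Proof of the Guarantees of Reliable Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliable Policy Iteration (RPI), due to Eshwar et al. (2026), is a form of policy iteration that works with any closed class of value functions. Their main theorem says that its estimates increase, stay below the true policy values, and converge to a vector that meets the Bellman equation in at least one coordinate. We give a shorter, self-contained proof of the whole theorem. The key observation is that every member of the class lying between the current estimate and its Bellman backup is feasible for the next evaluation step. This removes the pigeonhole argument, the subsequence, and the perturbation estimate of the original proof. It also removes the hypothesis that the norm is strictly monotone. The same tools shorten the convergence analysis of Conservative RPI (CRPI).

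## 1 INTRODUCTION

Policy Iteration (PI) improves monotonically when policies are evaluated exactly (Howard, 1960), but it can oscillate under Function Approximation (FA) (Bertsekas, 2011). Eshwar et al. (2026) recover monotone value estimates by changing the evaluation step. Their algorithm, RPI, moves as far from the previous estimate as two coordinate-wise inequalities permit. Their Theorem 3.1 establishes four properties: feasibility, monotone lower bounds, convergence with a performance bound, and partial Bellman optimality of the limit.

The last property is the delicate one, because the feasible set depends on a policy that may keep changing. The existing proof first freezes the policy by passing to a subsequence on which it is constant. It then perturbs the limit, checks that the Bellman inequality survives, and uses strict monotonicity of the norm to reach a contradiction. CRPI has stochastic policies, so it needs a second argument based on compactness of the policy simplex.

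This raises two questions: (i) Can the limit be analyzed without freezing the policy? (ii) Does the choice of norm matter? We show that the policy can be left to vary and that any norm will do. Our contributions are the following.

1. **Simpler Proof for RPI:** We prove all four properties from one telescoping sum and one chain of three inequalities (Section 4). The proof uses no contraction mapping or fixed-point theorem, and it yields the fourth property under weaker hypotheses.

2. **Consequences for CRPI:** The same chain handles mixtures of policies. The same sum gives CRPI's $O(1/k)$ rate without a quadratic performance bound, and reduces the asymptotic error from $O(\sqrt\epsilon)$ to $\epsilon/(1-\gamma)$. These results are proved in Appendix A and are not needed for the main theorem.

## 2 RELATED WORK

**Analyses of RPI.** The algorithms and the main theorem are due to Eshwar et al. (2026), whose results we cite by their numbers in the arXiv version. Theirs is the only earlier proof we know of; the follow-up study by Eshwar et al. (2025) is empirical. We keep their feasibility induction and their idea of testing the optimizer against a feasible point above the limit. What changes is how that point is shown to be feasible and how the test is concluded.

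**Bellman Inequalities.** Propagating the inequality $T_\mu f\ge f$ is a classical device in modified PI (Puterman and Shin, 1978). Bellman inequalities also serve as the constraints of approximate linear programming (de Farias and Van Roy, 2003), and Pakiman et al. (2020) guide a sequence of such programs with the preceding solution. Lemma 4.1 below is standard. Residual bounds of this type go back to MacQueen (1966), and the underlying identity is a form of the performance-difference lemma (Kakade and Langford, 2002). Eshwar et al. use a version of that identity for CRPI. Our last step, in which vanishing increments rule out a persistently available improvement, is a familiar pattern in the analysis of ascent methods.

**Conservative Updates.** Conservative PI is usually analyzed through a lower bound that is quadratic in the step size (Kakade and Langford, 2002; Metelli et al., 2021). With exact evaluation, Bhandari and Russo (2021) instead use the fact that a mixture step secures a proportional share of the greedy Bellman improvement. Appendix A applies their idea to CRPI's lower estimates.

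## 3 PROBLEM FORMULATION, ALGORITHMS, AND MAIN RESULTS

Section 3.1 fixes notation, Section 3.2 states the main theorem, and Section 3.3 records the consequences for CRPI.

### 3.1 Setup and Problem Formulation

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $\mathcal P$, reward vector $r$, and discount $\gamma\in[0,1)$. Vectors are indexed by state–action pairs, and $\mathbf 1$ is the all-ones vector. Both $\ge$ and $>$ are required to hold in every coordinate. The notation $f\ge_{\rm p}h$ means that $f\ge h$ and the two vectors agree in some coordinate.

A stationary policy $\mu$ defines the stochastic matrix $P_\mu$ with entries $\mathcal P(s'|s,a)\mu(a'|s')$. Its value and the optimal value are
$$
Q_\mu=\sum_{t\ge0}(\gamma P_\mu)^t r,\qquad Q_*=\sup_\mu Q_\mu ,
$$
where the supremum is coordinate-wise. The Bellman operators are
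$$
T_\mu f=r+\gamma P_\mu f,\qquad 
Tf(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)\max_{a'}f(s',a').
$$
These formulas show that $T_\mu$ preserves order and that $T$ is continuous. They also show that $T_\mu f\le Tf$, with equality when $\mu$ is greedy for $f$.

### 3.2 Reliable Policy Iteration (RPI)

> **Algorithm 1: RPI (Eshwar et al., 2026).**
>
> **Input:** a class $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$, a policy $\mu_0$, an estimate $f_0\in\mathcal F$, and a norm $\|\cdot\|$.
>
> For $k=0,1,2,\dots$:
>
> **Evaluation.** Let $f_{k+1}$ maximize $\|f-f_k\|$ over
> $$\mathcal C_k:=\{f\in\mathcal F:\ f_k\le f\le T_{\mu_k}f\}.$$
> **Improvement.** Let $\mu_{k+1}$ be greedy for $f_{k+1}$.

The original algorithm takes the greedy policy to be deterministic. We also allow it to randomize among ties.

Say that $\mathcal F$ has *room to improve* at $f$ if every neighborhood of $f$ contains some $h\in\mathcal F$ with $h\ge f$ and $h\ne f$.

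**Theorem 3.1 (RPI under general FA).** *Let $\mathcal F$ be closed, let $\|\cdot\|$ be any norm, and assume $T_{\mu_0}f_0\ge f_0$.*

1. *For every $k\ge0$, we have $f_k\in\mathcal C_k$, and the maximizer $f_{k+1}$ exists.*

2. *For every $k\ge 0$, we have $f_k\le f_{k+1}$ and $f_k\le Q_{\mu_k}$.*

3. *The limit $f_\infty=\lim_k f_k$ exists. Every policy $\mu_\infty$ greedy for $f_\infty$ satisfies $T_{\mu_\infty}f_\infty=Tf_\infty\ge f_\infty$ and*
$$
\|Q_{\mu_\infty}-Q_*\|_\infty\le\frac{\|Tf_\infty-f_\infty\|_\infty}{1-\gamma}
=\frac{\|T_{\mu_\infty}f_\infty-f_\infty\|_\infty}{1-\gamma}.
$$

4. *If $\mathcal F$ has room to improve at $f_\infty$, then $T_{\mu_\infty}f_\infty=Tf_\infty\ge_{\rm p}f_\infty$.*

**Remark 3.2. Comparison with Eshwar et al. (2026).** Statements 1–3 are those of their Theorem 3.1. Their fourth statement has the same conclusion as ours but asks for two more things. The nearby points must satisfy $h>f_\infty$ in every coordinate. The norm must also be *strictly monotone*, meaning that $\|f\|>\|h\|$ whenever $f\ge h\ge0$ and $f\neq h$. The latter condition excludes $\|\cdot\|_\infty$, for example.

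### 3.3 Conservative RPI (CRPI)

CRPI has the same evaluation step. It chooses $\bar\mu_k$ greedy for $f_{k+1}$ and sets $\mu_{k+1}=\alpha_k\bar\mu_k+(1-\alpha_k)\mu_k$.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, statements 1–3 hold for CRPI with arbitrary $\alpha_k\in[0,1]$. If $\mathcal F$ has room to improve at $f_\infty$, then $T_\mu f_\infty\ge_{\rm p}f_\infty$ for every limit point $\mu$ of $(\mu_k)$. If also $\sum_k\alpha_k=\infty$, then $Tf_\infty\ge_{\rm p}f_\infty$.*

The assertion about limit points is what the appendix of Eshwar et al. proves for their Theorem 3.9. Read literally, that theorem also asserts $Tf_\infty\ge_{\rm p}f_\infty$ under their adaptive step size. Appendix B shows that this reading needs an additional hypothesis.

For the rate, fix a distribution $\nu$ on state–action pairs and an optimal policy $\mu^*$. Put $R=\max_{s,a}r(s,a)$ and
$$
d_\mu^\top=(1-\gamma)\nu^\top\sum_{t\ge0}(\gamma P_\mu)^t,\qquad
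A_k=d_{\mu_k}^\top(P_{\bar\mu_k}-P_{\mu_k})f_{k+1},\qquad
g_k=\nu^\top(Q_*-Q_{\mu_k}).
$$
Each $d_\mu$ is a probability vector. We take $\gamma,R>0$, so that the constants below are defined.

**Theorem 3.4 (CRPI's rate).** *Let the norm be strictly monotone, let $T_{\mu_0}f_0\ge f_0\ge0$, and take $\alpha_k=(1-\gamma)^2A_k/(2R)$. Assume that there are $\epsilon,\Delta>0$ with the following properties.*

- *Whenever $h\in\mathcal F$ and $T_\mu h\ge h$, the set $\{f\in\mathcal F:h\le f\le T_\mu f\}$ has a greatest element, and that element is at least $Q_\mu-\epsilon\mathbf 1$.*
- *For every $k$, we have $d_{\mu_k}\ge\Delta$ on the support of $d_{\mu^*}$.*

*Define*
$$
C_1=\frac{16R\gamma}{(1-\gamma)^3\Delta^2},\quad
C_2=\frac{(1-\gamma)\Delta^2}{4R\gamma},\quad
b=C_2\epsilon^2+\epsilon,\quad
\delta=\sqrt{2C_1b}+b .
$$
*Then $g_k\le\max\{2C_1/k,\delta\}$ for $k\ge1$, and $g_k\le\delta$ implies $g_{k+1}\le\delta$. In addition, $\limsup_k g_k\le\epsilon/(1-\gamma)$.*

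Apart from its last assertion, this is Theorem 3.12 of Eshwar et al. (2026).

## 4 PROOF OF THE MAIN THEOREM

All the value bounds we need come from one standard lemma.

**Lemma 4.1.** *If $f\le T_\mu f$, then*
$$
f\le T_\mu f\le Q_\mu\le Q_*\le f+\frac{\|Tf-f\|_\infty}{1-\gamma}\mathbf 1. \tag{1}
$$

*Proof.* For any policy $\pi$, we have $T_\pi f-f=r+\gamma P_\pi f-f$, so telescoping gives
$$
Q_\pi-f=\sum_{t\ge0}(\gamma P_\pi)^t\,(T_\pi f-f). \tag{2}
$$
For $\pi=\mu$, all terms are non-negative, so the sum is at least its first term. For arbitrary $\pi$, the $t$-th term is at most $\gamma^t\|Tf-f\|_\infty\mathbf 1$, because $T_\pi f\le Tf$. Sum over $t$ and take the supremum over $\pi$. ∎

*Proof of Theorem 3.1.*

**(1) Feasibility.** By assumption, $f_0\in\mathcal C_0$. Suppose $f_k\in\mathcal C_k$. Then $\mathcal C_k$ is non-empty and closed, and by (1) it lies between $f_k$ and $Q_*$. A maximizer $f_{k+1}$ therefore exists. It belongs to $\mathcal C_{k+1}$ because
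$$
f_{k+1}\le T_{\mu_k}f_{k+1}\le Tf_{k+1}=T_{\mu_{k+1}}f_{k+1}. \tag{3}
$$

**(2) Monotonicity and lower bound.** Since $f_{k+1}\in\mathcal C_k$, inequality (1) gives $f_k\le f_{k+1}\le Q_{\mu_k}$.

**(3) Convergence and performance.** The sequence $(f_k)$ is non-decreasing and bounded above by $Q_*$, so it converges. Letting $k\to\infty$ in (3) gives $f_\infty\le Tf_\infty=T_{\mu_\infty}f_\infty$. Now apply (1) to $f_\infty$ and $\mu_\infty$.

**(4) Partial Bellman optimality.** Suppose instead that $f_\infty<Tf_\infty$ in every coordinate. Room to improve gives $h\in\mathcal F$ with $h\ne f_\infty$ and $f_\infty\le h<Tf_\infty$. By the equality in (3), $T_{\mu_k}f_k\to Tf_\infty$. Hence, for all large $k$,
$$
f_k\le h\le T_{\mu_k}f_k\le T_{\mu_k}h, \tag{4}
$$
where the last inequality is $T_{\mu_k}$ applied to the first. Thus $h\in\mathcal C_k$, and so
$$
\|h-f_k\|\le\|f_{k+1}-f_k\|\longrightarrow0 .
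$$
This forces $h=f_\infty$, a contradiction. ∎

**Discussion.** The feasibility induction is the original one. The other steps compare as follows.

| Step | Eshwar et al. (2026) | This proof |
|---|---|---|
| Lower bound on $Q_\mu$ | Iterate $T_\mu$ to its fixed point | Sum (2) |
| Performance bound | $TQ_*=Q_*$ and contraction of $T$ | Sum (2) |
| Changing policies | Pigeonhole, subsequence, and a second passage to the limit | Not needed |
| Feasibility of $h$ | Perturbation estimate with three tolerances | Chain (4) |
| Final contradiction | Strict monotonicity of the norm | Increments tend to zero |

The main saving comes from (4). The constraint $h\le T_{\mu_k}h$ depends on the policy. For $h\ge f_k$ and $k\ge1$, however, it follows from $h\le Tf_k$, in which no policy appears. We therefore never need to know how $(\mu_k)$ behaves.

## 5 CONCLUSION

RPI's guarantees follow from a telescoping sum and from the feasibility of every member of $\mathcal F$ between $f_k$ and $T_{\mu_k}f_k$. Neither the finiteness of the set of deterministic policies nor any order property of the norm is required. The same two facts give CRPI's convergence and rate. We have not revisited CRPI's quadratic per-step bounds, which none of these proofs use.

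# Appendix

## A PROOFS FOR CRPI

Write $u_k=T_{\mu_k}f_k$ and $w_k=Tf_{k+1}-T_{\mu_k}f_{k+1}\ge0$. The vector $T_\mu f$ is affine in $\mu$. Hence, whenever $f_{k+1}\in\mathcal C_k$ and $\alpha_k\in[0,1]$,
$$
u_{k+1}=T_{\mu_k}f_{k+1}+\alpha_kw_k\ge u_k+\alpha_kw_k. \tag{5}
$$

*Proof of Proposition 3.3.* The equality in (5) gives $f_{k+1}\le T_{\mu_{k+1}}f_{k+1}\le Tf_{k+1}$. With this in place of (3), the proofs of statements 1–3 are unchanged.

By (5) and (1), the sequence $(u_k)$ is non-decreasing and bounded above by $Q_*$. It therefore has a limit $u_\infty\ge f_\infty$. The proof of statement 4, with $u_\infty$ in place of $Tf_\infty$, gives $u_\infty\ge_{\rm p}f_\infty$. By continuity, $u_\infty=T_\mu f_\infty$ for every limit point $\mu$ of $(\mu_k)$.

Finally, (5) shows that $\sum_k\alpha_kw_k$ converges and that $u_k\le T_{\mu_k}f_{k+1}\le u_{k+1}$. The latter gives $w_k\to Tf_\infty-u_\infty$. If $\sum_k\alpha_k=\infty$, this limit must be zero. ∎

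*Proof of Theorem 3.4.*

**Step 1: The iteration is well defined.** Suppose $0\le f_k\in\mathcal C_k$, as holds for $k=0$. By strict monotonicity, the greatest element of $\mathcal C_k$ is the unique maximizer $f_{k+1}$. Together with (1), this gives
$$
0\le f_{k+1}\le T_{\mu_k}f_{k+1}\le Q_{\mu_k}\le f_{k+1}+\epsilon\mathbf 1. \tag{6}
$$
The entries of $f_{k+1}$ thus lie in $[0,R/(1-\gamma)]$. Since $\bar\mu_k$ is greedy, so does $A_k$. Hence $\alpha_k\in[0,1]$, and (5) gives $f_{k+1}\in\mathcal C_{k+1}$.

**Step 2: A recurrence.** Fix $k$ and write $f=f_{k+1}$, $\rho=Tf-f\ge0$, and $e=\epsilon/(1-\gamma)$. Multiplying (2) by $(1-\gamma)\nu^\top$ gives
$$
(1-\gamma)\,\nu^\top(Q_\pi-f)=d_\pi^\top(T_\pi f-f). \tag{7}
$$
Take $\pi=\mu^*$. Since $f\le Q_{\mu_k}$ and $T_{\mu^*}f\le Tf$, we get $d_{\mu^*}^\top\rho\ge(1-\gamma)g_k$. The support assumption gives $d_{\mu_j}\ge\Delta d_{\mu^*}$ for every $j$. We use these two facts twice.

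First, $T_{\mu_{k+1}}f-f=\alpha_k\rho+(1-\alpha_k)(T_{\mu_k}f-f)\ge\alpha_k\rho$. So (7) with $\pi=\mu_{k+1}$ yields
$$
\nu^\top(Q_{\mu_{k+1}}-f)\ge\alpha_k\Delta\, g_k. \tag{8}
$$
Second, $w_k\ge0$, and (6) gives $w_k\ge\rho-\epsilon\mathbf 1$. Therefore
$$
\gamma A_k=d_{\mu_k}^\top w_k\ge\Delta\, d_{\mu^*}^\top w_k\ge\Delta(1-\gamma)(g_k-e).
$$
By the choice of $\alpha_k$, this says
$$
\alpha_k\Delta\ge\frac{8}{C_1}(g_k-e). \tag{9}
$$
Now combine (6), (8), and (9), and use $2g_ke\le g_k^2+e^2$ and $4e^2/C_1=C_2\epsilon^2$:
$$
g_{k+1}\le g_k+\epsilon-\frac8{C_1}g_k(g_k-e)\le g_k-\frac{4g_k^2}{C_1}+b .
$$

**Step 3: Solving the recurrence.** This step follows Eshwar et al. If $g_k<\sqrt{2C_1b}$, then $g_{k+1}\le\delta$. Otherwise, $g_{k+1}\le g_k-g_k^2/(2C_1)$. Hence $[0,\delta]$ is invariant.

If $g_k>\delta$, then all of $g_0,\dots,g_k$ exceed $\delta$. In that case $1/g_{j+1}-1/g_j\ge1/(2C_1)$ for each $j<k$, and summing gives $g_k\le2C_1/k$.

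**Step 4: The asymptotic error.** By (5) and (1), the sequence $(u_k)$ converges, and
$$
0\le\gamma\alpha_kA_k=d_{\mu_k}^\top(\alpha_kw_k)\le\|u_{k+1}-u_k\|_\infty\to0 .
$$
Since $A_k$ is a fixed positive multiple of $\alpha_k$, we get $\alpha_k\to0$. Inequality (9) then gives $\limsup_kg_k\le e$. ∎

## B LIMIT POLICIES VS. GREEDY POLICIES IN CRPI

The following example explains why Proposition 3.3 distinguishes $T_\mu$ from $T$.

**MDP and function class.** There are two states $x,y$ and two actions $1,2$. Every action leaves the state unchanged, and $\gamma=1/2$. In the coordinate order $(x,1),(x,2),(y,1),(y,2)$, let
$$
r=(1,1,0,1),\qquad f_0=(0,0,0,1),\qquad \nu=(1,0,0,0).
$$
Take $\mathcal F=\{f_0+c\mathbf 1:c\in\mathbb R\}$ with the Euclidean norm. The norm is strictly monotone, and $\mathcal F$ is closed and contains points $h>f_0$ arbitrarily near $f_0$. Let $\mu_0$ always play action 1. The policy $\bar\mu$ that always plays action 2 is greedy for $f_0$.

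**Evaluation.** Direct calculation gives
$$
T_{\mu_0}f_0-f_0=(1,1,0,0),\qquad Tf_0-f_0=(1,1,\tfrac12,\tfrac12).
$$
Adding $c\mathbf 1$ to $f_0$ lowers the first residual by $c/2$ in each coordinate. Hence $\mathcal C_0=\{f_0\}$ and $f_1=f_0$.

**Improvement.** The step size in Algorithm 2 of Eshwar et al. is either $(\eta_1+\eta_2)/\partial_1$ or $\eta_1/\partial_1$, capped at 1. With $D=P_{\bar\mu}-P_{\mu_0}$, the numerators are built from
$$
\eta_1=(1-\gamma)\,d_{\mu_0}^\top Df_0,\qquad
\eta_2=(1-\gamma)^2\,\nu^\top D(T_{\mu_0}f_0-f_0).
$$
Here $d_{\mu_0}=\nu$, $Df_0=(0,0,1,1)$, and $D(T_{\mu_0}f_0-f_0)=0$, so $\eta_1=\eta_2=0$.

The denominator $\partial_1$ is the product of $\gamma$, the occupancy-weighted $\ell_1$ distance between $\bar\mu$ and $\mu_0$, and the span of $Df_0$. It equals $\tfrac12\cdot2\cdot1=1$, so the step size is $0$.

With the same greedy choice at each iteration, CRPI stays at $(f_0,\mu_0)$. Its limit satisfies $T_{\mu_0}f_\infty\ge_{\rm p}f_\infty$, as Proposition 3.3 requires, while $Tf_\infty>f_\infty$ in every coordinate.
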